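\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\FF{{\mathbb{F}}}
\def\PP{{\mathsf{P}}}
\def\EE{{\mathsf{E}}}
\def\ZZ{{\mathsf{Z}}}
\def\bW{{\mathbf{W}}}
\def\bV{{\mathbf{V}}}
\def\RM{{\mathrm{RM}}}
\def\Tr{\mathop{\mathrm{Tr}}\nolimits}

\begin{document}

\title{On the Atypicality of the Linear Code Among Its Cosets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear code on a non-symmetric channel is usually analyzed by
replacing it with a uniformly random coset. For random low-density
parity-check codes, this step has been justified by letting the check
degrees grow. This paper shows that large check degrees alone do not
justify it, and bounds what it can cost. We consider optimal decoding
on memoryless channels with finite output alphabets. On every
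non-symmetric binary-input channel there are linear codes of positive
rate, with minimum distance and dual distance tending to infinity, for
which almost every coset is reliable while the error probability of the
linear code tends to one. On the z-channel, every coset of every linear
code tolerates at least a quarter of the crossover probability tolerated
by the coset ensemble, and no fraction above one half can be guaranteed.
For position-dependent crossover probabilities, compared through a
common power, a quarter is exactly the best constant. Over large fields
of characteristic two, there are channels on which the coset ensemble
achieves capacity while the linear code conveys an arbitrarily small
fraction of it.
\end{abstract}

\section{Introduction}

On a non-symmetric channel the noise depends on the transmitted
codeword, so the usual tools for linear codes do not apply directly. The
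standard remedy is to add to the codeword a uniformly random word known
to the receiver. This makes the channel symmetric and replaces the code
by its coset ensemble. It is the basis of the analyses of low-density
parity-check (LDPC) codes in \cite{KMM03,HSMP03}, and it is still used
in recent capacity theorems for Reed--Muller codes \cite{PKCR26}. Such
an analysis shows that almost every coset is good, but says nothing
about any particular one. Some linear code always achieves the symmetric
capacity of a binary channel \cite{AG71}. The question is whether a
{\it given} linear code inherits the performance of its cosets.

Hou, Siegel, Milstein and Pfister \cite{HSMP03} observed that this is so
in simulations of LDPC codes. Wang, Kulkarni and Poor
\cite{WKP05a,WKP05b} called the phenomenon the {\it typicality} of the
linear code. They considered random LDPC ensembles with fixed variable
degrees and a fixed number of belief propagation (BP) iterations, and
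proved that the linear and the coset message densities approach each
other as the check degrees grow. Their explanation is that a long parity
check constrains its bits only weakly. This explanation makes sense for
any linear code of large dual distance, and suggests that every such
code is typical.

We show that this is false, and measure how badly it can fail.
\begin{enumerate}
\item Any bad coset of a short code can be turned into a sequence of bad
{\it linear} codes whose dual distance tends to infinity
(Theorem~\ref{thm:lift}). Hence large dual distance guarantees
typicality only on symmetric channels (Corollary~\ref{cor:all}). On the
z-channel the two thresholds can differ by a factor arbitrarily close to
two, and for block errors this can happen even when the coset ensemble
achieves the symmetric capacity (Corollaries~\ref{cor:z}
and~\ref{cor:cap}).
\item A weaker form of typicality holds for every linear code at every
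length. On the z-channel with crossover probability $\epsilon<1/4$, each
coset is at least as reliable as the coset ensemble is at $4\epsilon$.
In the version for position-dependent channels, the constant $4$ cannot
be lowered (Theorem~\ref{thm:four}).
\item Over large fields of characteristic two, a linear code with
distance and dual distance proportional to its length can lose almost
all of the capacity that its coset ensemble achieves
(Theorem~\ref{thm:large}).
\end{enumerate}

The construction in Theorem~\ref{thm:lift} is a multilevel code
\cite{IH77} with Reed--Muller components. Its coset ensemble is reliable
by a theorem of Abbe and Sandon \cite{AS23}. The linear code fails
because multiplying by a polynomial of degree $o(\sqrt m)$ hardly
enlarges a Reed--Muller code in $m$ variables. This dimension count is
familiar from Smolensky's work on circuits \cite{Smo87}. The upper bound
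in Theorem~\ref{thm:four} adapts an interpolation that Hassani, Kudekar,
Mondelli and Urbanke \cite{HKMU26} introduced to compare symmetric
channels with erasure channels. Theorem~\ref{thm:large} uses the
multiplicative property of algebraic geometry codes, as in secret
sharing \cite{CC06}.

\section{Formulation}

\subsection{Channels}

All channels have finite output alphabets, and outside
Section~\ref{sec:large} they have input alphabet $\FF_2$. Information is
measured in bits, $\log$ is to base two, and $h$ is the binary entropy
function. For a uniform input $X$ to $W$, let $I(W):=I(X;Y)$ be the
symmetric capacity, and let $\mu:=\EE\{(-1)^X|Y\}$. We call $W$
{\it symmetric} if $\mu$ and $-\mu$ have the same law. This is the usual
output symmetry once outputs with equal likelihood ratios are merged.

The z-channel $\ZZ(\epsilon)$ delivers a $0$ unchanged and turns a $1$
into a $0$ with probability $\epsilon$. A tuple $\bW=(W_1,\ldots,W_d)$
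denotes the memoryless channel that uses $W_1,\ldots,W_d$ periodically,
and $I(\bW)$ is the average of the $I(W_j)$.

\subsection{Code Ensembles}

Let $C\subseteq\FF_2^n$ be a linear code. Its {\it dual distance} is the
least weight of a nonzero parity check of $C$. For a coset $A=C+a$, send
a uniform word $X$ of $A$ through $\bW$. Let $P(A;\bW)$ be the block
error probability of the optimal decoder, and let $H(A;\bW):=H(X|Y)$ be
the equivocation. For the coset ensemble, put
\[
\bar P(C;\bW):=2^{-n}\sum_a P(C+a;\bW),\qquad
\bar H(C;\bW):=2^{-n}\sum_a H(C+a;\bW).
\]
Equivalently, $X$ is uniform on $\FF_2^n$ and the decoder is told the
coset $X+C$. The symmetrized channel
$\tilde W(y,a|x):=\frac12W(y|x+a)$ is symmetric and has capacity $I(W)$.
For every coset $A$ of $C$,
\begin{equation}\label{eq:sym}
P(A;\tilde\bW)=\bar P(C;\bW),\qquad H(A;\tilde\bW)=\bar H(C;\bW).
\end{equation}
We call a sequence of linear codes {\it admissible} if its rate has a
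positive limit and its minimum distance and dual distance both tend to
infinity.

One example will be used repeatedly. Let $C_0$ be the repetition code of
length $d$, and let $\bW=(\ZZ(\epsilon_1),\ldots,\ZZ(\epsilon_d))$ with
$0<\epsilon_j<1$. Only the all-zero output fails to identify a word of
$C_0+a$. Its probabilities under the two words are
$\prod_{a_j=1}\epsilon_j$ and $\prod_{a_j=0}\epsilon_j$. Therefore
\begin{equation}\label{eq:rep}
H(C_0+a;\bW)=\Big(\prod_j\epsilon_j\Big)^{1/2}
\psi\Big(\sum_j(-1)^{a_j}\ln\epsilon_j\Big),
\end{equation}
where $\psi(z):=\cosh(z/2)\,h\big(1/(1+e^z)\big)$. The function $\psi$
is even, decays exponentially, and satisfies $\psi(0)=1$.

\subsection{Reed--Muller Codes}

The code $\RM(r,m)$ consists of the polynomial functions of degree at
most $r$ on $\FF_2^m$. It has length $N=2^m$, minimum distance $2^{m-r}$
and dual distance $2^{r+1}$. Raising $r$ by one raises the rate by
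$O(m^{-1/2})$. Every limiting rate in $(0,1)$ is attained with
$r=m/2+O(\sqrt m)$. We use the following theorem of Abbe and Sandon
\cite{AS23}, whose bit error version is due to Reeves and Pfister
\cite{RP24}.
\begin{quote}
On a binary-input symmetric memoryless channel, a sequence of
Reed--Muller codes with $m\to\infty$ and limiting rate below capacity
has vanishing block error probability under optimal decoding.
\end{quote}

\section{Atypicality of Linear Codes}

The question is whether every admissible sequence satisfies
\[
\bar P(C;W)\to0\quad\stackrel{?}{\Longrightarrow}\quad P(C;W)\to0.
\]
To compare thresholds, we allow the ensemble and the linear code to use
different channels. Fix $d$-tuples $\bV$ and $\bW$ with $I(V_j)>0$ for
all $j$. Fix linear codes $\{0\}\ne C_0\subseteq C_1\subseteq\FF_2^d$,
and let $s:=d-\dim C_1$. For a coset $\sigma$ of $C_1$, let $e_\sigma$
be the average of $H(C_0+a;\bW)$ over $a\in\sigma$. Put
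\[
\bar e:=\bar H(C_0;\bV),\qquad
\Delta:=\frac{1}{d\,2^{s}}\sum_\sigma\max\{e_\sigma-\bar e,0\},\qquad
\Gamma:=\frac1d I(X+C_1;Y).
\]
In the last expression, $X$ is uniform on $\FF_2^d$ and $Y$ is its
output through $\bV$.

\begin{theorem}\label{thm:lift}
If $0<\eta<\Delta$, there is an admissible sequence of linear codes $C$,
of lengths $n=d2^m$ and limiting rate at least $I(\bV)-\Gamma-\eta$,
such that
\[
\bar P(C;\bV)\to0,\qquad P(C;\bW)\to1,\qquad
\liminf\frac{H(C;\bW)}{n}\ge\Delta-\eta .
\]
\end{theorem}

With $C_1=C_0$, the condition $\Delta>0$ asks only that one coset of one
short code have more equivocation on $\bW$ than its ensemble has on
$\bV$.

\begin{corollary}[Characterization of Symmetric Channels]\label{cor:all}
For a binary-input channel $W$, the following are equivalent.
\begin{enumerate}
\item[(a)] $W$ is symmetric.
\item[(b)] Every admissible sequence has $H(C;W)-\bar H(C;W)=o(n)$.
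\item[(c)] Every admissible sequence with $\bar P(C;W)\to0$ has
$P(C;W)\to0$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Atypicality on Z-Channels]\label{cor:z}
For $0<\epsilon<1$, define
\[
t(\epsilon):=\frac\epsilon2+\frac{1+\epsilon^2}{4}\,
h\Big(\frac{\epsilon^2}{1+\epsilon^2}\Big).
\]
Then $t(\epsilon)<\epsilon$, and $t(\epsilon)/\epsilon\to1/2$ as
$\epsilon\to0$. For every $\epsilon'\in(t(\epsilon),1)$ there is an
admissible sequence with
\begin{equation}\label{eq:zgap}
\bar P(C;\ZZ(\epsilon))\to0,\qquad P(C;\ZZ(\epsilon'))\to1,
\end{equation}
and $\liminf H(C;\ZZ(\epsilon'))/n>0$.
\end{corollary}

\begin{corollary}[Atypicality Near Capacity]\label{cor:cap}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] For every $\epsilon'\in(t(\epsilon),1)$ there is an
admissible sequence that satisfies (\ref{eq:zgap}) and has limiting rate
$I(\ZZ(\epsilon))$.
\item[(b)] Let
$\alpha>\alpha(\epsilon):=\ln\sqrt\epsilon\big/\ln\frac{1-\epsilon}{1+\epsilon}$.
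For arbitrarily small $\delta>0$ there is an admissible sequence with
limiting rate at least $I(\ZZ(\epsilon))-\delta$ such that
\[
\bar P(C;\ZZ(\epsilon))\to0,\qquad
\liminf H(C;\ZZ(\epsilon))/n\ge\delta^{\alpha}.
\]
\end{enumerate}
\end{corollary}

Here $\alpha(1/2)<0.32$, and $\alpha(\epsilon)\to0$ as $\epsilon\to1$.
So the information lost by the linear code can be far larger than the
ensemble's gap to capacity. The corollaries are proved in
Appendix~\ref{app:cor}.

Table~\ref{tab:z} gives values of $t(\epsilon)$. Its first two values of
$\epsilon$ are the BP thresholds reported in \cite{WKP05a} for the
regular $(3,4)$ and $(3,6)$ coset ensembles. The corresponding linear
ensembles have BP thresholds $0.4540$ and $0.2305$.

\begin{table}[h]
\centering
\caption{Threshold gaps given by Corollary~\ref{cor:z} (rounded).}
\label{tab:z}
\begin{tabular}{l|c|c|c|c}
\hline\hline
Coset ensemble reliable at $\epsilon$ & 0.4527 & 0.2304 & 0.1000 & 0.0100\\
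\hline
Linear code can fail above $t(\epsilon)$ & 0.4245 & 0.1911 & 0.0702 & 0.0054\\
Relative gap & 6\% & 17\% & 30\% & 46\%\\
\hline\hline
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
{\it The codes.} Let $k:=\dim C_0$. Choose a basis $b_1,\ldots,b_d$ of
$\FF_2^d$ whose last $k$ vectors span $C_0$ and whose last $d-s$ vectors
span $C_1$. Write a uniform input to $\bV$ as $\sum_iU_ib_i$, and put
$I_i:=I(U_i;Y,U_1,\ldots,U_{i-1})$. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_{i>s}I_i=d\,(I(\bV)-\Gamma),\qquad \sum_{i>d-k}I_i=k-\bar e .
\end{equation}
Each $I_i$ is positive. Indeed, $U_i$ is the parity of a nonempty set of
input bits, so $\EE\{(-1)^{U_i}|Y\}$ is a product of independent
factors, none of which vanishes identically.

For $i>s$, fix $R_i$ with $\max\{0,I_i-\eta\}<R_i<I_i$, and let
$G_i=\RM(r_i,m)$ have limiting rate $R_i$. For $i\le s$, let
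$G_i=\RM(r,m)$ with $r=\lfloor m^{1/3}\rfloor$. These first $s$ codes
have limiting rate zero. View a word of length $n=dN$ as $N$ blocks
$x_v\in\FF_2^d$, indexed by $v\in\FF_2^m$, and write
$x_v=\sum_iu_i(v)b_i$. Define
\[
C:=\{x:\ u_i\in G_i\mbox{ for all }i\}.
\]
By (\ref{eq:chain}), the limiting rate $d^{-1}\sum_{i>s}R_i$ is positive
and at least $I(\bV)-\Gamma-\eta$. A nonzero codeword has some
$u_i\ne0$, and it has a nonzero block wherever $u_i(v)=1$. So the
distance of $C$ is at least the least distance of the $G_i$. The dual
code has the same form, with the dual basis and the codes $G_i^\perp$.
Hence both distances tend to infinity.

\smallskip
{\it The coset ensemble is reliable.} Let $X$ be uniform on $\FF_2^n$,
and tell the decoder the cosets $u_i+G_i$. Decode $u_1,\ldots,u_d$ in
this order. If the earlier decisions are correct, stage $i$ decodes the
coset ensemble of $G_i$ on the memoryless channel
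$U_i\mapsto(Y,U_1,\ldots,U_{i-1})$. The symmetric capacity $I_i$ of this
channel exceeds the limiting rate of $G_i$. By (\ref{eq:sym}), the
Abbe--Sandon theorem, and a union bound over the $d$ stages,
$\bar P(C;\bV)\to0$.

\smallskip
{\it A large subcode on the bad blocks.} Now let $X$ be uniform on $C$
and sent through $\bW$. Let $\Sigma:=\{\sigma:e_\sigma>\bar e\}$, and
define
\begin{align*}
S&:=\{v:\ X_v+C_1\in\Sigma\},\\
K&:=\{x\in C:\ x_v\in C_0\mbox{ for }v\in S,\ \ x_v=0\mbox{ for }v\notin S\}.
\end{align*}
The indicator $1_S$ is a Boolean function of $u_1,\ldots,u_s$, so it is
a polynomial of degree at most $sr$. For $i>d-k$, put
$G_i':=\RM(r_i-sr,m)$. Then $1_S\cdot G_i'\subseteq G_i$. Since
$sr=o(\sqrt m)$, the code $G_i'$ also has limiting rate $R_i$.

Every translate of an information set of $G_i'$ is an information set.
By averaging, some translate contains at least $|S|\dim G_i'/N$ points
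of $S$. Thus $\dim(1_S\cdot G_i')\ge|S|\dim G_i'/N$. Summing over
$i>d-k$ and using (\ref{eq:chain}), we obtain
\begin{equation}\label{eq:dimK}
\dim K\ge|S|\,\big(k-\bar e-k\eta-o(1)\big),
\end{equation}
uniformly in $X$.

\smallskip
{\it The linear code fails.} Adding a word of $K$ to $X$ changes neither
$S$ nor $K$. So the possible sets $J:=X+K$ partition $C$, and $X$ is
uniform on $J$ given $J$. Reveal $J$ to the decoder. This determines
$S$, every coset $X_v+C_0$, and every block $X_v$ with $v\notin S$.

Let $Q_v$ be the output law of $\bW$ for an input uniform on $X_v+C_0$,
and put
\[
\iota:=\sum_{v\in S}\log\frac{\bW(Y_v|X_v)}{Q_v(Y_v)}.
\]
By Bayes' rule, the posterior probability of the transmitted word is
\begin{equation}\label{eq:post}
\PP(X|Y,J)=2^{\iota-\dim K}\,
\frac{\prod_{v\in S}Q_v(Y_v)}{\PP(Y_S|J)}.
\end{equation}
The last fraction has expectation at most one, so it exceeds $N$ with
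probability at most $1/N$.

Every $G_i$ has dual distance at least three. Hence the blocks $X_v$ are
uniform on $\FF_2^d$, and the pairs $(X_v,Y_v)$ are pairwise
independent. Both $|S|$ and $\iota$ are sums over $v$ of a fixed bounded
function of $(X_v,Y_v)$. By Chebyshev's inequality, in probability,
\[
\frac{|S|}{N}\to2^{-s}|\Sigma|,\qquad
\frac{\iota}{N}\to2^{-s}\sum_{\sigma\in\Sigma}(k-e_\sigma).
\]
Combine these limits with (\ref{eq:dimK}) and (\ref{eq:post}). With
probability tending to one,
\[
-\log\PP(X|Y,J)\ \ge\ N2^{-s}\sum_{\sigma\in\Sigma}(e_\sigma-\bar e-k\eta)-o(N)
\ \ge\ n(\Delta-\eta)-o(n).
\]
The left side is nonnegative and has mean $H(X|Y,J)\le H(C;\bW)$, which
gives the bound on the equivocation. Finally, for any $c$, every decoder
is correct with probability at most
$\PP\{\PP(X|Y,J)>2^{-cn}\}+2^{-cn}$. Taking $0<c<\Delta-\eta$ shows that
$P(C;\bW)\to1$.
\end{proof}

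{\it Remark 1:} The linear code and a random coset see the same
proportion of bad blocks, and any bounded number of blocks eventually
have the same joint law in both. The difference is in where the bad
blocks lie. For a random coset they form a random set, and the
Reed--Muller components average over good and bad blocks. For the linear
code they form the support of a low-degree polynomial, and the
components must be decoded on that support alone.

{\it Remark 2:} The direct sum of many copies of one code from
Theorem~\ref{thm:lift} has a parity-check matrix with bounded degrees.
It has the same dual distance and the same equivocations per symbol as a
single copy. So the gap in equivocation persists for LDPC codes with
arbitrarily large minimum check degree. This does not conflict with
\cite{WKP05a}, which concerns BP on locally tree-like random graphs.

\section{The Largest Possible Discrepancy}

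Call an output $y$ of $W$ {\it soft} if $W(y|0)W(y|1)>0$. Every other
output reveals the input. For a soft output, put
\[
\ell(y):=\ln\frac{W(y|0)}{W(y|1)},\qquad b(y):=\sqrt{W(y|0)W(y|1)}.
\]
Let $\beta_W(\ell)$ be the sum of $b(y)$ over the soft outputs with
$\ell(y)=\ell$.

\begin{theorem}\label{thm:four}
(a) Let $0<\theta\le1$, and suppose that
\begin{equation}\label{eq:cond}
\beta_{V_i}(\theta\ell)\ge2\beta_{W_i}(\ell)
\quad\mbox{for all real $\ell$ and all positions $i$.}
\end{equation}
Then every coset $A$ of every linear code $C$ satisfies
\[
P(A;\bW)\le\bar P(C;\bV),\qquad H(A;\bW)\le\bar H(C;\bV).
\]
For $W_i=\ZZ(\epsilon_i)$ and $V_i=\ZZ(\epsilon_i^\theta)$, condition
(\ref{eq:cond}) reads $\epsilon_i^\theta\ge4\epsilon_i$. In particular,
\[
P(A;\ZZ(\epsilon))\le\bar P(C;\ZZ(4\epsilon))\qquad\mbox{for }0<\epsilon<1/4.
\]

(b) For every $\kappa<4$ there exist $d$, $\theta\in(0,1)$ and
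$\epsilon_1,\ldots,\epsilon_d\in(0,1)$ with
$\epsilon_i^\theta\ge\kappa\epsilon_i$ for all $i$, and an admissible
sequence of linear codes, such that $\bar P(C;\bV)\to0$ and
$P(C;\bW)\to1$. Here $W_i=\ZZ(\epsilon_i)$ and
$V_i=\ZZ(\epsilon_i^\theta)$.
\end{theorem}

For $0\le t\le1$, let $W^t$ be the channel that has the soft outputs of
$W$, with
\[
W^t(y|x):=b(y)\exp\big((-1)^x\,t\,\ell(y)/2\big),
\]
and that reveals the input $x$ with the remaining probability. This is a
channel, because the total probability of the soft outputs is convex in
$t$ and is at most one at $t=0$ and at $t=1$. The following lemma is
proved in Appendix~\ref{app:interp} by the method of \cite{HKMU26}.

\begin{lemma}\label{lem:interp}
For every coset $A$ of a linear code, $P(A;\bW^t)$ and $H(A;\bW^t)$ are
nonincreasing in $t\in(0,1]$, where $\bW^t:=(W_1^t,\ldots,W_n^t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
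(a) The channel $W_i^1$ is equivalent to $W_i$. By
Lemma~\ref{lem:interp} and (\ref{eq:sym}), it suffices to show that
$\tilde V_i$ is a degraded version of $W_i^\theta$. By (\ref{eq:cond}),
\[
\beta_{\tilde V_i}(\ell)=\tfrac12\big(\beta_{V_i}(\ell)+\beta_{V_i}(-\ell)\big)
\ge\beta_{W_i^\theta}(\ell).
\]
In both channels, merge the soft outputs that have the same value of
$\ell$. The output $\ell$ then has probability
$\beta(\ell)\exp((-1)^x\ell/2)$ under input $x$. So it is at least as
likely under $\tilde V_i$ as under $W_i^\theta$, for both inputs. To
simulate $\tilde V_i$, pass the soft outputs of $W_i^\theta$ unchanged.
When $W_i^\theta$ reveals $x$, sample from the normalized remainder of
$\tilde V_i(\cdot|x)$.

The channel $\ZZ(\epsilon)$ has one soft output, with
$\ell=\ln(1/\epsilon)$ and $b=\sqrt\epsilon$. This gives the stated form
of (\ref{eq:cond}). For the last claim, choose $\theta$ with
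$\epsilon^\theta=4\epsilon$.

(b) We may assume $\kappa>1$. Choose $\zeta>0$ with
$\kappa^{1+\zeta}<4$, and then an even $d$ with
$\kappa^{(1+\zeta)d/2}<2^{d-1}$. Let $a^*\in\FF_2^d$ have weight $d/2$.
Choose $w\in(1,1+\zeta)^d$ such that $\sum_i(-1)^{a_i}w_i$ vanishes
exactly when $a$ is $a^*$ or its complement. Such a $w$ exists, because
the hyperplane defined by $a^*$ meets the open cube and finitely many
other hyperplanes cannot cover the intersection.

For large $\Lambda$, put $\epsilon_i:=e^{-\Lambda w_i}$ and
$\theta:=1-(\ln\kappa)/\Lambda$. Then
$\epsilon_i^\theta=\kappa^{w_i}\epsilon_i\ge\kappa\epsilon_i$. For the
repetition code $C_0$ of length $d$, equation (\ref{eq:rep}) gives
\[
\frac{\bar H(C_0;\bV)}{H(C_0+a^*;\bW)}
=\kappa^{\sum_iw_i/2}\,2^{-d}\sum_a
\psi\Big(\theta\Lambda\sum_i(-1)^{a_i}w_i\Big).
\]
As $\Lambda\to\infty$, this tends to $\kappa^{\sum_iw_i/2}\,2^{1-d}<1$.
Fix $\Lambda$ so large that the ratio is below one, and apply
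Theorem~\ref{thm:lift} with $C_1=C_0$.
\end{proof}

\section{Larger Input Alphabets}\label{sec:large}

The definitions of $P$ and $\bar P$ extend directly to $\FF_q$-linear
codes on channels with input alphabet $\FF_q$. For large $q$, typicality
can fail in a much stronger sense.

\begin{theorem}\label{thm:large}
For every $\delta\in(0,1)$ there exist a power of two $q$, a channel $W$
with input alphabet $\FF_q$ and Shannon capacity one bit, and a sequence
of $\FF_q$-linear codes $C$ of lengths $n\to\infty$, with the following
properties.
\begin{enumerate}
\item[(a)] The minimum distance and the dual distance are $\Omega(n)$.
\item[(b)] $n^{-1}\log|C|\to1$ and $\bar P(C;W)\to0$.
\item[(c)] Every input $X$ supported on $C$ has $I(X;Y)\le\delta n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q=2^b$ and $\gamma=2/\sqrt Q$, where $b$ is even and so large that
$7b\gamma<\delta$. There are curves over $\FF_Q$ of genus $g\to\infty$
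with $n+1$ rational points and $n/g\to\sqrt Q-1$ \cite{GS95}. So
$g\le\gamma n$ eventually. Fix one rational point $O$, and put
$a=\lceil3\gamma n\rceil$. Let $L$ and $L'$ be the codes obtained by
evaluating the Riemann--Roch spaces of $aO$ and $2aO$ at the other $n$
points. We use the following standard facts \cite[Ch.~2]{Sti09}. The
code $L$ has distance at least $n-a$ and dual distance at least
$a-2g+2\ge\gamma n+2$. The code $L'$ has dimension at most $2a+1$, and
it contains $L$ and all coordinatewise products of two words of $L$.

Fix an integer $M\ge1/(2b\gamma)$, put $q=Q^{2M+1}$, and identify
$\FF_q$ with $\FF_Q^{2M+1}$ through a basis. The $\FF_q$-span of $L$ is
then $D=L^{2M+1}$. It has the same distance and dual distance as $L$.
Let $W$ be the deterministic channel with output
\[
f(x):=\Tr\Big(x_0+\sum_{j=1}^Mx_jx_{M+j}\Big),
\]
where $\Tr$ is the trace from $\FF_Q$ to $\FF_2$. Its capacity is one
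bit. The output produced by a word of $D$ is the trace of a word of
$L'$. So it takes at most $Q^{2a+1}\le2^{\delta n}$ values for large
$n$. This proves (c) for every subcode of $D$.

For $c\in\FF_q$, let $\rho(c)$ be the mean of $(-1)^{f(x+c)+f(x)}$ over
$x\in\FF_q$. It equals $(-1)^{\Tr c_0}$ if $c_1=\cdots=c_{2M}=0$, and it
is zero otherwise. For $\mathbf c\in\FF_q^n$ and $X$ uniform on
$\FF_q^n$, the words $X$ and $X+\mathbf c$ produce the same output with
probability
\[
\pi(\mathbf c)=2^{-n}\sum_{T\subseteq\{1,\ldots,n\}}\ \prod_{i\in T}\rho(\mathbf c(i)).
\]
Average over $\mathbf c\in D$, whose $2M+1$ components are independent
uniform words of $L$. The term $T$ has mean zero unless
$1_T\in L^\perp$. In that case its mean is $Q^{-2M\dim(L|_T)}$. A
nonempty such $T$ has $|T|\ge\gamma n+2$, so $\dim(L|_T)\ge\gamma n$ and
its mean is at most $2^{-n}$. Hence the mean of $\pi(\mathbf c)$ is at
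most $2^{1-n}$.

Let $C$ be spanned by $k=\lfloor(n-\sqrt n)/\log q\rfloor$ independent
uniform words of $D$. The sum of $\pi$ over their nontrivial linear
combinations has mean at most $2^{1-\sqrt n}$. So it is at most
$2^{-\sqrt n/2}$ with probability tending to one. In that event the
generators are linearly independent, since $\pi(0)=1$, and the sum
bounds $\bar P(C;W)$. This proves (b).

The distance of $C$ is at least that of $D$. Choose $0<\tau<\gamma$ with
$h(\tau)+\tau\log q<1$. A nonzero word of weight at most $\tau n$ is not
in $D^\perp$, so it lies in $C^\perp$ with probability $q^{-k}$. There
are at most $2^{n(h(\tau)+\tau\log q)}$ such words. Thus (a) also holds
with probability tending to one.
\end{proof}

\section{Conclusions}

The typicality of the linear code does not follow from the length of its
parity checks. It fails at arbitrarily large dual distance on every
non-symmetric binary-input channel with finitely many outputs. What
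holds for all binary linear codes is the comparison of
Theorem~\ref{thm:four}, whose constant is exact when the channel may
depend on the position. Over large fields, the random coset can be
responsible for almost all of the information that gets through.

Two questions are not settled here. For a single z-channel used at every
position, we know only that the best constant lies between two and four.
Also, the failure in Corollary~\ref{cor:cap}(a) is established on a
vanishing fraction of the positions. We do not know whether, on a
binary-input channel, the linear code can have equivocation $\Omega(n)$
when its coset ensemble achieves the symmetric capacity exactly.

\appendix

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
On a symmetric channel all cosets are equivalent, so (a) implies (b) and
(c). Suppose that $W$ is not symmetric. Then $I(W)>0$. Let $C_0=C_1$ be
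the repetition code of length two, and let $\bV=\bW=(W,W)$. Denote by
$e_+$ the equivocation of $C_0$ and by $e_-$ that of its other coset.

For these two cosets, the law of $(Y_1,Y_2)$ has density
$1\pm\mu_1\mu_2$ with respect to the product of its marginals. Since
$I(X;Y_1,Y_2)=2I(W)-I(Y_1;Y_2)$, we have
\[
e_\pm=1-2I(W)+\EE\{(1\pm\mu_1\mu_2)\log(1\pm\mu_1\mu_2)\},
\]
where $\mu_1,\mu_2$ are independent copies of $\mu$. The series
$(1+z)\ln(1+z)=z+\sum_{j\ge2}(-z)^j/(j(j-1))$ converges uniformly on
$[-1,1]$, and $\EE\mu=0$. Hence
\begin{equation}\label{eq:odd}
e_--e_+=\frac{2}{\ln2}\sum_{j=3,5,\ldots}\frac{(\EE\mu^j)^2}{j(j-1)}.
\end{equation}
A bounded random variable whose odd moments all vanish has a symmetric
law. So (\ref{eq:odd}) is positive and $\Delta>0$. The codes of
Theorem~\ref{thm:lift} violate (c). They also violate (b), because
$\bar H(C;W)=o(n)$ by Fano's inequality.
\end{proof}

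\begin{proof}[Proof of Corollary~\ref{cor:z}]
Take the same $C_0=C_1$, with $V_1=V_2=\ZZ(\epsilon)$ and
$W_1=W_2=\ZZ(\epsilon')$. By (\ref{eq:rep}), $\bar e=t(\epsilon)$, and
the nonzero coset has equivocation $\epsilon'$ on $\bW$. So $\Delta>0$
and Theorem~\ref{thm:lift} applies. The inequality
$t(\epsilon)<\epsilon$ follows from (\ref{eq:odd}), and
$t(\epsilon)=\epsilon/2+O(\epsilon^2\log(1/\epsilon))$ as
$\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
(a) By the Abbe--Sandon theorem and a diagonal argument, there are
Reed--Muller codes with rate tending to $I(\ZZ(\epsilon))$ and with
$\bar P\to0$ on $\ZZ(\epsilon)$. Their lengths can grow as fast as we
wish. Take their direct sums with the codes of Corollary~\ref{cor:z},
the latter occupying a vanishing fraction of the positions. The sequence
is admissible. Its ensemble error is at most the sum of the two ensemble
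errors, and the error of the linear code is at least that of either
summand.

(b) Let $d$ be even, let $C_0$ be the repetition code, and let $C_1$ be
the even-weight code. Use $\ZZ(\epsilon)$ at every position of $\bV$ and
$\bW$. For this channel $\EE\mu^2=(1-\epsilon)/(1+\epsilon)$. Put
$\delta:=(\EE\mu^2)^d$. The posterior mean of the sign of the overall
parity is $\mu_1\cdots\mu_d$, and $1-h((1+z)/2)\le z^2$. Therefore
$\Gamma\le\delta/d\le\delta/2$.

Let $\ell:=\ln(1/\epsilon)$. The two numbers $e_\sigma$ average to
$\bar e$, so (\ref{eq:rep}) gives
\[
2d\,\Delta=\epsilon^{d/2}\Big|\sum_{|j|\le d/2}(-1)^j\,2^{-d}
\binom{d}{d/2+j}\psi(2\ell j)\Big|.
\]
Multiplied by $\sqrt{\pi d/2}$, the sum converges to
$\sum_{j\in\mathbb Z}(-1)^j\psi(2\ell j)$ as $d\to\infty$, by dominated
convergence. We claim that this limit is positive. We have
\[
2\ln2\cdot\psi(z)=e^{-z/2}\ln(1+e^z)+e^{z/2}\ln(1+e^{-z}).
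\]
The integral $\int_0^\infty x^{u-1}\ln(1+x)\,dx=\pi/(u\sin\pi u)$ is
valid for $-1<\mathrm{Re}\,u<0$. Taking $u=-\frac12\pm i\omega$ gives
\[
\hat\psi(\omega):=\int\psi(z)e^{i\omega z}dz
=\frac{2\pi}{(1+4\omega^2)\cosh(\pi\omega)\ln2}>0 .
\]
Both $\psi$ and $\hat\psi$ are continuous and decay exponentially. By
Poisson summation, the limit equals
$\frac1{2\ell}\sum_{j}\hat\psi\big(\frac{(2j+1)\pi}{2\ell}\big)$, which
is positive.

Thus $\Delta\ge c\,d^{-3/2}\epsilon^{d/2}=c\,d^{-3/2}\delta^{\alpha(\epsilon)}$
for all large even $d$, where $c>0$ depends only on $\epsilon$. For
large $d$ this exceeds $2\delta^\alpha$. Apply Theorem~\ref{thm:lift}
with $\eta=\min\{\delta,\Delta\}/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

We follow Lemmas 1 and 2 of \cite{HKMU26}, which treat symmetric
channels. The only change is that the probability of revealing the input
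may depend on its value. Fix $0<p<1$, and put
\[
m(y):=\Big(\sum_{x\in A}\bW^t(y|x)^{1/p}\Big)^p,\qquad
F_p(t):=\frac1{|A|}\sum_ym(y).
\]
As $p\to0$, $F_p(t)$ tends to $1-P(A;\bW^t)$. As $p\to1$,
$(1-F_p(t))/(1-p)$ tends to $H(A;\bW^t)\ln2$. So it suffices to show
that $F_p'(t)\ge0$.

For an output word $y$ with $m(y)>0$, let $T$ be the set of its soft
positions, and let $\ell_i:=\ell(y_i)$ be the log-likelihood ratio under
$W_i$. Let $\nu$ be the probability law on $A$ proportional to
$\bW^t(y|x)^{1/p}$, and put $U_i:=\EE_\nu\{(-1)^{x_i}\}$.

To differentiate, vary only channel $i$ and fix the other outputs. Let
\[
\lambda_z:=\sum_{x\in A:\,x_i=z}\ \prod_{j\ne i}W_j^t(y_j|x_j)^{1/p},\qquad z=0,1.
\]
A soft output with probabilities $u=b\,e^{t\ell_i/2}$ and
$v=b\,e^{-t\ell_i/2}$ contributes
$m(y)=(\lambda_0u^{1/p}+\lambda_1v^{1/p})^p$. Its derivative is
$\frac12\ell_i\,m(y)U_i$. The two revealing outputs together contribute
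$(1-\sum u)\lambda_0^p+(1-\sum v)\lambda_1^p$, where the sums run over
the soft outputs of channel $i$. The derivative of this expression is
\[
-\tfrac12\sum\ell_i\,(u\lambda_0^p-v\lambda_1^p)
=-\tfrac12\sum\ell_i\,m(y)\,\phi(U_i),
\]
where $\phi(U):=(\frac{1+U}2)^p-(\frac{1-U}2)^p$. Summing over the other
outputs and over $i$ gives
\begin{equation}\label{eq:deriv}
F_p'(t)=\frac1{2|A|}\sum_ym(y)\sum_{i\in T}\ell_i\big(U_i-\phi(U_i)\big).
\end{equation}

Fix $y$, and let $c$ be a word of the underlying linear code that is
supported on $T$. Translation by $c$ preserves the support of $\nu$, so
the relative entropy in nats satisfies
\[
0\le D\big(\nu\,\|\,\nu(\cdot+c)\big)=\frac tp\sum_{i:\,c_i=1}\ell_iU_i .
\]
The sum of $2j$ independent samples from $\nu$ is such a word, and its
$i$-th bit equals one with probability $(1-U_i^{2j})/2$. Averaging over
this choice of $c$ gives
\[
\sum_{i\in T}\ell_i\,(U_i-U_i^{2j+1})\ge0\qquad\mbox{for all }j\ge1.
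\]
Finally, $\phi(U)=\sum_{j\ge0}a_jU^{2j+1}$ on $[-1,1]$, where
$a_j=2^{1-p}\binom{p}{2j+1}>0$ and $\sum_ja_j=\phi(1)=1$. Hence
$U-\phi(U)=\sum_{j\ge1}a_j(U-U^{2j+1})$, and every inner sum in
(\ref{eq:deriv}) is nonnegative.\qed

\begin{thebibliography}{99}

\bibitem{KMM03}
A.~Kav\v{c}i\'{c}, X.~Ma, and M.~Mitzenmacher,
``Binary intersymbol interference channels: Gallager codes, density
evolution, and code performance bounds,''
{\em IEEE Trans. Inform. Theory}, vol.~49, no.~7, pp.~1636--1652, 2003.

\bibitem{HSMP03}
J.~Hou, P.~H. Siegel, L.~B. Milstein, and H.~D. Pfister,
``Capacity-approaching bandwidth-efficient coded modulation schemes
based on low-density parity-check codes,''
{\em IEEE Trans. Inform. Theory}, vol.~49, no.~9, pp.~2141--2155, 2003.

\bibitem{PKCR26}
H.~D. Pfister, N.~Kashyap, J.-F. Chamberland, and G.~Reeves,
``Reed--Muller codes achieve the symmetric capacity on finite-state
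channels,'' arXiv:2604.15295, 2026.

\bibitem{AG71}
R.~Ahlswede and J.~Gemma,
``Bounds on algebraic code capacities for noisy channels.~I,''
{\em Information and Control}, vol.~19, no.~2, pp.~124--145, 1971.

\bibitem{WKP05a}
C.-C. Wang, S.~R. Kulkarni, and H.~V. Poor,
``On the typicality of the linear code among the LDPC coset code
ensemble,'' in {\em Proc. 39th Conf. Inform. Sciences and Systems},
2005, arXiv:cs/0502084.

\bibitem{WKP05b}
C.-C. Wang, S.~R. Kulkarni, and H.~V. Poor,
``Density evolution for asymmetric memoryless channels,''
{\em IEEE Trans. Inform. Theory}, vol.~51, no.~12, pp.~4216--4236, 2005.

\bibitem{IH77}
H.~Imai and S.~Hirakawa,
``A new multilevel coding method using error-correcting codes,''
{\em IEEE Trans. Inform. Theory}, vol.~23, no.~3, pp.~371--377, 1977.

\bibitem{AS23}
E.~Abbe and C.~Sandon,
``A proof that Reed--Muller codes achieve Shannon capacity on symmetric
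channels,'' in {\em Proc. 64th IEEE Symp. Foundations of Computer
Science}, 2023, pp.~177--193.

\bibitem{Smo87}
R.~Smolensky,
``Algebraic methods in the theory of lower bounds for Boolean circuit
complexity,'' in {\em Proc. 19th ACM Symp. Theory of Computing}, 1987,
pp.~77--82.

\bibitem{HKMU26}
H.~Hassani, S.~Kudekar, M.~Mondelli, and R.~Urbanke,
``A sharp Bhattacharyya entropy inequality for binary linear codes,''
arXiv:2612.21208, 2026.

\bibitem{CC06}
H.~Chen and R.~Cramer,
``Algebraic geometric secret sharing schemes and secure multi-party
computations over small fields,'' in {\em Proc. CRYPTO}, 2006,
pp.~521--536.

\bibitem{RP24}
G.~Reeves and H.~D. Pfister,
``Reed--Muller codes on BMS channels achieve vanishing bit-error
probability for all rates below capacity,''
{\em IEEE Trans. Inform. Theory}, vol.~70, no.~2, pp.~920--949, 2024.

\bibitem{GS95}
A.~Garcia and H.~Stichtenoth,
``A tower of Artin--Schreier extensions of function fields attaining the
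Drinfeld--Vl\u{a}du\c{t} bound,''
{\em Invent. Math.}, vol.~121, pp.~211--222, 1995.

\bibitem{Sti09}
H.~Stichtenoth,
{\em Algebraic Function Fields and Codes}, 2nd ed.
Springer, Berlin, 2009.

\end{thebibliography}

\end{document}
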